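# Optimal Contraction Orders in Time Polynomial in the Tensor Sizes for Bounded-Treewidth Networks with Power-of-Two Legs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contraction order of a tensor network is optimal if it minimizes the total number of scalar multiplications. Stoian, Milbradt and Mendl used the adjacent sequence interchange property to find optimal *linear* orders without outer products on *trees*. We show that this property also leads to exact algorithms for *general* orders on networks with *loops*. We consider connected networks without hyperedges whose legs have size at least two, and we allow open legs and outer products. Let $n$ be the number of tensors, $t$ the treewidth, and $M$ the size of the largest tensor that arises during contraction, minimized over all orders. If all leg sizes are powers of two, or of another common integer, an optimal order can be found in $M^{O(t)}n$ operations. For fixed treewidth, this is polynomial in the sizes of the input and output tensors. For arbitrary leg sizes, we obtain an optimal order in $2^{M^{O(1)}}n$ operations and a $(1+\varepsilon)$-approximation in $M^{O(t\log M/\varepsilon)}n$ operations.

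## I. Introduction

A tensor network is evaluated by contracting its tensors in pairs, and the work depends heavily on the order of these contractions. Minimizing the total work is NP-hard [1]. Exact solvers take exponential time in the number of tensors [2], so large networks are left to heuristics [3–5]. This raises the question of which large networks admit provably optimal orders.

Stoian, Milbradt and Mendl [6] gave one answer. They showed that the contraction cost has the adjacent sequence interchange (ASI) property, known from scheduling [7] and database join ordering [8, 9]. From it they derived a polynomial-time algorithm for linear orders without outer products on tree networks. For general orders and for networks with loops, they proposed heuristics. Loops, however, appear as soon as one takes the inner product of two matrix product states or two tree states.

In this work, we give exact algorithms for general orders on networks with loops. We measure their running time against the sizes of the tensors, which the contraction has to process in any case.

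**Prior Work.** Most guarantees concern the *largest* step of an order. This quantity is governed by the treewidth of the line graph and by carving width [10–12]. It can be minimized in polynomial time on trees [13], and bounded carving width can be computed in linear time [14]. An order with the cheapest largest step is only guaranteed to be within a factor $n-1$ of the optimal total cost.

Less is known about the total cost. Dynamic programming finds the best order that respects a given permutation of the tensors [5]. When leg sizes are written in binary and outer products are allowed, the problem is NP-hard even on stars [15]. Bodlaender and Fomin [16] studied the related sum objective for tree decompositions. They gave polynomial-time algorithms for treewidth two, for cographs, and for graphs with polynomially many minimal separators. We know of no earlier fixed-parameter algorithm for the total contraction cost with a width parameter.

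Our proofs draw on several earlier ideas. Optimizing one decomposition by dynamic programming over another goes back to Bodlaender and Kloks [17]. Bojańczyk and Pilipczuk [18] explained that method through *factors* and *dealternation*, which have also been used for cutwidth [19]. These arguments preserve a maximum, and we use the ASI property to obtain one that preserves a sum. Our bound on the largest step of an optimal order adapts the splitting and pulling operations of Refs. [20–22]. Restrictions on outer products of the kind in Lemma 1 were developed by Pfeifer et al. [2].

**Contribution.** Our main result is an algorithm for optimal general orders when the leg sizes are powers of a common integer (Sec. III). This covers qubit circuits and networks of uniform bond dimension, provided they are connected and have no hyperedges. For every fixed treewidth, finding the best order then costs at most a polynomial in the cost of executing it.

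For arbitrary leg sizes of at least two, we show that the problem is fixed-parameter tractable in $M$, and we give an approximation scheme (Sec. IV A). We also treat linear orders with outer products, again for leg sizes that are powers of a common integer (Sec. IV B). The results are theoretical. The constants are large, and we have not implemented the algorithms.

## II. Background

### A. Tensor Networks

A network consists of a set $V$ of $n\ge3$ tensors and a set $E$ of legs. A leg either joins two distinct tensors or is *open* and has one end. **Throughout, the network is connected, there are no hyperedges, and every leg $e$ has size $|e|\ge2$.** Sizes are integers in the input, but our proofs also hold for real sizes of at least two.

Let $t$ be the treewidth of the graph formed by the non-open legs. Legs with the same ends can be fused without changing any cost, so we assume $|E|\le(t+1)n$.

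The *legs of* a set $S\subseteq V$ are those with exactly one end in $S$. The *size* $\#S$ is the product of their sizes. By connectivity, every nonempty $S\ne V$ has a leg, and hence $\#S\ge2$.

### B. Contraction Tree and Cost

A *general order*, or *contraction tree*, is a rooted binary tree $T$ with leaf set $V$. It is *linear* if every internal node has a leaf as a child. The *cluster* of a node is the set of leaves below it.

An internal node with child clusters $X$ and $Y$ costs the product of the sizes of all legs of $X$ or $Y$, each counted once:

$$c(X,Y)=\sqrt{\#X\cdot\#Y\cdot\#(X\cup Y)}.\tag{1}$$

The node is an *outer product* if no leg joins $X$ and $Y$. The cost $\mathcal C(T)$ is the sum of (1) over all internal nodes. An order is *optimal* if it minimizes $\mathcal C$ among the orders of its type.

We draw an extra *top edge* above the root. The *route* of a leg is the path in $T$ between its ends. The route of an open leg runs from its end through the top edge. Thus the legs routed through an edge are the legs of the cluster below it, and a node costs the product of the sizes of the legs routed through it.

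### C. Memory Width

The *memory width* of the network is

$$M=\min_T\ \max_{S\text{ a cluster of }T}\#S .$$

It is at most the optimal cost.

If every contraction of some order involves at most $k$ legs, then $t<2k$. Indeed, assigning to each node the ends of the legs routed through it gives a tree decomposition. In particular, $t=O(\log M)$.

## III. Algorithm

Running times count arithmetic operations.

**Theorem 1.** *Consider a connected network without hyperedges whose leg sizes are positive powers of a common integer $\chi\ge2$. An optimal general order can be found in time*

$$2^{O(t\log_\chi M)}\,n\ \le\ M^{O(t)}\,n .$$

*In particular, time $M^{O(\log M)}n$ suffices for every topology.*

The algorithm divides the network recursively along small sets of tensors. An optimal order need not respect this division, since it may switch between the two sides many times. We show that some optimal order switches rarely, for all divisions at once, and we then enumerate the possible patterns of switches.

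### A. The Largest Contraction

We first need to bound the tensors that occur in an optimal order. Comparing it with an order that attains $M$ bounds every step by $(n-1)M^{3/2}$. The following bound removes the dependence on $n$.

**Theorem 2.** *Under the assumptions of Sec. II A, every contraction of every optimal general order costs at most $676M^2$.*

The proof is in Appendix A 2.

From now on, $W$ denotes a proposed bound on the cost of a single contraction. Let $\Lambda$ be a finite set that contains $1$ and all products of leg sizes up to $W$, and let $N=|\Lambda|$. A set of legs whose sizes multiply to at most $W$ has fewer than $N$ elements, because its partial products are distinct.

In the *power case*, all leg sizes are integer powers of a number $\rho>1$. We then take $\Lambda=\{1,\rho,\dots,\rho^{N-1}\}$ and $W=\rho^{N-1}$.

### B. Reference Tree

For $D\subseteq E$, write $\bar D=E\setminus D$. Let $V_D$ be the set of tensors whose legs all lie in $D$, and let $\partial D$ be the set of tensors with legs in both $D$ and $\bar D$. No leg joins $V_D$ to $V_{\bar D}$.

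A *reference tree* is a rooted binary tree $R$ with leaf set $E$. We identify each of its nodes with the set $D$ of legs below it, and we require $|\partial D|\le2t+2$.

Korhonen's algorithm [20] finds a tree decomposition of width at most $2t+1$ in time $2^{O(t)}n$. To obtain $R$, attach each leg as a leaf to a bag containing its ends, and make the tree binary by duplicating bags. Then discard branches without legs and suppress nodes with one child. Each $\partial D$ lies in a single bag.

The reference tree also bounds $M$. Assign each tensor to one of its legs and contract along $R$. Every non-open leg of the cluster obtained at $D$ has an end in $\partial D$. Hence

$$M\le \#V\cdot\big(\max_{v\in V}\#\{v\}\big)^{2t+2}.$$

For fixed $t$, the time in Theorem 1 is therefore polynomial in the sizes of the input and output tensors.

### C. Factors and Sketches

Fix a contraction tree $T$ and a set $D\subseteq E$. A leaf is *$D$-owned* if its tensor lies in $V_D$. An internal node is *$D$-owned* if both child clusters meet $V_D$ and at least one is contained in $V_D$. A *$D$-factor* is a connected component of the $D$-owned nodes.

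Ownership persists when $D$ grows, and no node is owned by two disjoint sets. Every owned internal node has a child whose entire subtree is owned. Consequently, at most one edge leaves a factor downward.

Now partition $E$ into two or three sets, called *colors*, which may be empty. A *boundary tensor* is one with legs of different colors.

**Definition 1 (Sketch).** A *sketch* is a rooted tree with a top edge and three kinds of nodes:

- *branch nodes*, which have two children;
- *named leaves*, exactly one for each boundary tensor;
- *colored nodes*, which carry a color and have at most one child.

Each edge carries one *label* from $\Lambda$ for each color. A color is *transparent* at a node if its label above the node equals the product of its labels below the node, where the empty product is $1$. At a colored node, all other colors must be transparent. Sketches are considered up to isomorphism.

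Suppose that no contraction of $T$ costs more than $W$. The *sketch of $T$* is obtained by shrinking each factor of each color to one colored node. The label of a color on an edge is the product of the sizes of the legs of that color routed through the edge. Transparency holds because a factor contains no end of a leg of another color.

In the power case, let $\ell$ denote the exponent of the label of a given color. For a node $x$, put

$$\delta(x)=\ell(\text{edge above }x)-\sum\ell(\text{edges below }x).$$

The *variation* of the color is $\sum_x|\delta(x)|$. Shrinking a connected set of nodes adds up their values of $\delta$, so it never increases the variation.

### D. Adjacent Sequence Interchange

Consider a growing cluster that absorbs other clusters one after another, each contained in $V_D$ or in $V_{\bar D}$. A *run* is a maximal sequence of consecutive steps of the same color.

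Suppose $X$ absorbs $Y$, and the sizes of the legs between them multiply to $d$. The step costs $\#X\cdot\#Y/d$ and produces a cluster of size $\#X\cdot\#Y/d^2$. Steps of the other color do not affect $d$.

A run $P$ therefore has two positive numbers $\gamma_P$ and $\lambda_P$ with the following property. Applied to a cluster of size $s$, it costs $s\gamma_P$ and leaves size $s\lambda_P$. These numbers do not change when $P$ moves past a run of the other color. For adjacent runs $P$ and $Q$, the two possible costs are $s(\gamma_P+\lambda_P\gamma_Q)$ and $s(\gamma_Q+\lambda_Q\gamma_P)$. Hence

$$PQ\text{ is strictly cheaper than }QP\iff\sigma(P)>\sigma(Q),\qquad \sigma(P)=\frac{1-\lambda_P}{\gamma_P}.\tag{2}$$

This is the ASI property of Ref. [6], with the score inverted. The derivation does not need the network to be a tree. It only needs that no leg joins the two runs.

When the scores decrease along a sequence of runs, the growing cluster first shrinks in size and then expands. There are only $N$ possible sizes, so there can only be $O(N)$ runs. The next theorem extends this observation to whole contraction trees, including their outer products, and to all nodes of $R$ simultaneously.

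**Theorem 3.** *Suppose that no contraction of any optimal general order costs more than $W$. Then there is an optimal general order $T$ such that, for every node $D$ of $R$, the sketch of $T$ for the colors $(D,\bar D)$ has $O(tN)$ nodes. In the power case, both colors also have variation $O(tN)$. The same statement holds with "linear" in place of "general".*

The proof is in Appendix A 3.

We call a sketch *short* if it has at most $\alpha tN$ nodes and, in the power case, every color has variation at most $\alpha tN$. Here $\alpha$ is a sufficiently large absolute constant.

### E. Dynamic Programming over Sketches

The algorithm solves the part of color $D$ and treats the labels of $\bar D$ as assumptions about the rest of the order. These assumptions are checked when parts are combined.

**Definition 2 (Realization).** Let $\Sigma$ be a sketch for $(D,\bar D)$. A *realization* replaces every node of color $D$ by a binary tree whose leaves are tensors. If the node has a child, its replacement has one further leaf, the *hole*, at which the lower edge is attached. The tensors used must be those of $V_D$, each exactly once.

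Every leg of $D$ then has a route. On each edge of $\Sigma$, the $D$-label must equal the product of the sizes of the legs of $D$ routed through that edge.

An internal node of a replacement is charged the product of the sizes of the legs of $D$ routed through it. If it is an ancestor of the hole, this charge is multiplied by the $\bar D$-label above the replaced node. The *cost* of the realization is the sum of all charges.

For $D=E$, let $\Sigma_{\rm end}$ consist of a single colored leaf with labels $(\#V,1)$. Its realizations are exactly the contraction trees, with their usual costs.

**Definition 3 (Merge).** Let $\Sigma^*$ be a sketch for three colors $A,B,C$. A *merge of $A$ and $B$* is a sketch for $(A\cup B,C)$ obtained in three steps:

1. Multiply the labels of $A$ and $B$ on every edge.
2. Give the color $A\cup B$ to all nodes of color $A$ or $B$, and to the named leaves of tensors in $V_{A\cup B}$.
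3. Shrink disjoint connected sets of nodes, called *blocks*, to nodes of color $A\cup B$.

The blocks must cover the nodes recolored in step 2 and may otherwise contain only branch nodes. At most one edge may leave a block downward, and $C$ must be transparent at every node of every block.

The *price* of a branch node is the square root of the product of all labels on its three edges. In the sketch of a contraction tree, this is its cost (1).

#### 1. Pseudocode

The algorithm fills one table $F_D$ for every node $D$ of $R$.

For a leaf $D=\{e\}$, the set $V_D$ has at most one tensor. We put $F_D(\Sigma)=0$ if $\Sigma$ has exactly $|V_D|$ nodes of color $D$, all of them leaves, and the $D$-label is $|e|$ on the route of $e$ and $1$ elsewhere. This rule is evaluated on demand. All other entries start at infinity.

> **Algorithm 1: `SketchDP`**
>
> **Input:** A network, a reference tree $R$, and a bound $W$
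>
> 1. **for each** internal node $D$ of $R$ with children $D_1,D_2$, bottom-up **do**
> 2. &emsp;**for each** short sketch $\Sigma^*$ for $(D_1,D_2,\bar D)$ **do**
> 3. &emsp;&emsp;**for each** merge $\Sigma_1$ of $D_2$ and $\bar D$, merge $\Sigma_2$ of $D_1$ and $\bar D$, and merge $\Sigma$ of $D_1$ and $D_2$ **do**
> 4. &emsp;&emsp;&emsp;$p\leftarrow$ total price of the branch nodes in the blocks that form $\Sigma$
> 5. &emsp;&emsp;&emsp;$F_D(\Sigma)\leftarrow\min\{F_D(\Sigma),\ F_{D_1}(\Sigma_1)+F_{D_2}(\Sigma_2)+p\}$
> 6. **return** the order traced back from $F_E(\Sigma_{\rm end})$, if this entry is finite

**Theorem 4.** *For every $W$, a finite value $F_E(\Sigma_{\rm end})$ is the cost of the order returned by `SketchDP`. If no contraction of any optimal general order costs more than $W$, then `SketchDP` returns an optimal general order.*

The proof is in Appendix A 4.

#### 2. Time Complexity

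Suppose that $W$ satisfies the hypothesis of Theorem 4. Then $t<2N$ by Sec. II C. A short sketch has $2^{O(tN)}$ possible shapes and colorings, and its $O(t)$ named leaves can be named in $2^{O(t\log t)}\le 2^{O(tN)}$ ways.

In the power case, the labels of each color are determined by the vector $\delta$. This is an integer vector whose length and $\ell_1$-norm are both $O(tN)$, so there are $2^{O(tN)}$ labelings. In general, there are $N^{O(tN)}$ labelings. A merge is specified by a subset of the edges, and $R$ has $O(tn)$ nodes. The running time is therefore

$$2^{O(tN)}\,n\ \text{ in the power case},\qquad N^{O(tN)}\,n\ \text{ in general}.\tag{3}$$

We do not need to know $M$ in advance. Run `SketchDP` for $W=\rho,\rho^2,\dots$ in the power case, and for $W=2,4,8,\dots$ otherwise. Stop when it returns an order whose largest cluster size $M'$ satisfies $676M'^2\le W$. Since $M\le M'$, this order is optimal by Theorems 2 and 4.

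Once $W\ge676M^2$, the returned order is optimal and so has $M'\le676M^2$. We thus stop at the latest when $W\ge676^3M^4$. In the power case, the last round has $N=O(\log_\rho M)$, and the total time is

$$2^{O(t\log_\rho M)}\,n.\tag{4}$$

Taking $\rho=\chi$ proves Theorem 1.

## IV. Generalizations

### A. Arbitrary Leg Sizes

**Theorem 5.** *Consider a connected network without hyperedges whose leg sizes are arbitrary integers of at least two.*

*(a) An optimal general order can be found in time $2^{M^{O(1)}}n$.*

*(b) If the number $q$ of distinct leg sizes is fixed, time $2^{O(\log^{q+2}M)}n$ suffices.*

*(c) For rational $0<\varepsilon\le1$, a general order of cost at most $1+\varepsilon$ times the optimum can be found in time $M^{O(t\log M/\varepsilon)}n$.*

*Proof.* For (a), use (3) with $\Lambda=\{1,\dots,W\}$ and $W=O(M^4)$. For (b), let $\Lambda$ consist of the products of leg sizes up to $W$, so that $N\le(1+\log_2W)^q$. In both cases, $t=O(\log M)$.

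For (c), first round all leg sizes up to powers of two. This at most squares every size. By Theorems 1 and 2, we obtain an order whose largest rounded cluster size $\hat M$ satisfies $M\le\hat M\le676M^4$. Put $k=\lceil\log_2(676\hat M^2)\rceil=O(\log M)$. By Theorem 2, every contraction of an optimal order of the original network involves at most $k$ legs.

Now round the original sizes up to powers of $\rho=1+\varepsilon/(2k)$ and solve the resulting instance exactly. Rounding lowers the cost of no order, and it raises the cost of an originally optimal order by a factor of at most $\rho^k\le1+\varepsilon$. The rounded network has memory width at most $M^2$, so (4) gives the stated time. ∎

### B. Linear Orders

**Theorem 6.** *Consider a connected network without hyperedges whose leg sizes are positive powers of a common integer $\chi\ge2$. Let $\mathcal C_{\rm lin}$ be the cost of an optimal linear order, with outer products allowed. Such an order can be found in time*

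$$2^{O(t\log_\chi\mathcal C_{\rm lin})}\,n\ \le\ \mathcal C_{\rm lin}^{\,O(t)}.$$

*If moreover there are no open legs and every tensor has at most $\chi^\Delta$ entries, the time is $n^{O(t^2\Delta)}$.*

*Proof.* We allow a colored leaf of a sketch to carry a *flag*, which means that it stands for a single tensor. The leaf of color $D$ in the base rule is flagged. A merge flags exactly the blocks that consist of one named or flagged leaf. In line 3, we accept $\Sigma$ only if every branch node in each of its blocks has a child in the same block that is a named or flagged leaf.

By induction, flagged leaves of color $D$ are realized by single tensors. Every internal node that the algorithm creates thus has a leaf as a child, and the output is linear.

Conversely, take a linear order and flag its factors that consist of one leaf. Consider a node that is $D$-owned but neither $D_1$- nor $D_2$-owned. Its leaf child lies in $V_D$ and hence in the same $D$-factor. In the three-color sketch, this child is either a named leaf or a factor by itself. The new condition therefore holds, and the proof of Theorem 4 applies with the linear case of Theorem 3.

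We increase $W$ through the powers of $\chi$ until the returned order costs at most $W$. Then $W\ge\mathcal C_{\rm lin}$, so the order is optimal. This happens as soon as $W\ge\mathcal C_{\rm lin}$, and (3) gives the first bound.

For the second bound, choose at most $t+1$ tensors whose removal leaves components with at most half of the tensors each. List these tensors first, and then list the components recursively, one after another. Every leg of a prefix has an end in one of the at most $\log_2n+1$ separators whose recursive calls are unfinished. Hence $\log_\chi\mathcal C_{\rm lin}=O(t\Delta\log n)$. ∎

Theorem 6 complements the algorithm of Ref. [6]. That algorithm excludes loops and outer products, but it takes polynomial time in $n$ for all leg sizes.

## V. Conclusion

We showed that the ASI property limits how often an optimal order must alternate between two parts of a network that share few tensors. For connected networks without hyperedges whose leg sizes are positive powers of a common integer, this gives optimal general orders in time $M^{O(t)}n$. For arbitrary leg sizes of at least two, the time remains linear in $n$ whenever $M$ is bounded.

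**Future Work.** We do not know whether arbitrary leg sizes admit an exact algorithm that is polynomial in $M$ and $n$ for every fixed treewidth. The difficulty is that the size of a cluster can pass through many nearly equal values, so a sketch may need many runs. Hyperedges also remain open. An absorbed tensor may then neither create nor remove a leg, and our argument for limiting outer products no longer applies.

## Appendix A: Proofs

### 1. Outer Products

We begin with an observation that is used twice. Let $Y$ be the disjoint union of nonempty sets $Y'$ and $Y''$ with no leg between them. Restrict a contraction tree on $Y$ to $Y'$ and to $Y''$, by deleting the other leaves and suppressing nodes with one child.

$$\textit{The two restrictions together are strictly cheaper than the original tree.}\tag{$*$}$$

Indeed, the cost of each node factors as $c'c''$, according to the side on which its legs lie. If the node survives in both restrictions, its copies cost $c'\ge2$ and $c''\ge2$, and $c'+c''\le c'c''$. If it survives in only one, its cost does not increase. A lowest node whose cluster meets both sides survives in neither.

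**Lemma 1.** *Let $X$ and $Y$ be sibling clusters in an optimal general order.*

*(i) If $Y$ is disconnected, then either all legs of $Y$ end in $X$ or none does.*

*(ii) If $X\cup Y$ is disconnected, then no leg joins $X$ and $Y$.*

*Proof.* (i) Suppose that $Y$ has legs of both kinds. Every component of $Y$ has a leg. We can therefore split $Y$ into unions of components $Y'$ and $Y''$ such that $Y'$ has a leg ending in $X$ and $Y''$ has a leg not ending in $X$.

Contract $Y'$ and $Y''$ separately, and let $X$ absorb first $Y'$ and then $Y''$. Each of these two steps involves only legs of $X$ or $Y$, and each omits one of the two legs just named. Each thus costs at most $c(X,Y)/2$. By $(*)$, the new order is strictly cheaper, a contradiction.

(ii) Suppose that a leg joins $X$ and $Y$. If both are connected, so is their union. If exactly one is disconnected, then by (i) each of its components is attached to the other cluster, and the union is connected. If both are disconnected, then by (i) their union has no legs. It then equals $V$, which is connected. ∎

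### 2. Theorem 2

If there are open legs, let them all end in an additional tensor $o$, and put $V^+=V\cup\{o\}$. Otherwise, put $V^+=V$. We extend sizes and costs to subsets of $V^+$. Every nonempty proper subset has size at least two. Since $\log\#$ is a weighted cut function,

$$\#(S\cap H)\,\#(S\cup H)\le\#S\,\#H,\qquad \#(S\setminus H)\,\#(H\setminus S)\le\#S\,\#H.\tag{A1}$$

**Lemma 2.** *Let $\tau$ be a contraction tree on a nonempty set $A\subsetneq V^+$. Let $A$ be partitioned into pieces $H_1,\dots,H_m$ such that $\#(S\cap H_j)\le\#S$ for all $S\subseteq A$ and all $j$. Then the pieces have contraction trees of total cost at most $\mathcal C(\tau)+2\sum_j\#H_j$.*

*Proof.* We traverse $\tau$ bottom-up. For each cluster $S$, we maintain a partition of $S$ into *parts*, each lying in one piece and already contracted. A part is *exposed* if a leg joins it to another piece, and *sheltered* otherwise. The invariant is that, within each piece, no leg joins two parts of $S$ and at most one part is sheltered.

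At a node $S=X\cup Y$, call a part of $X$ and a part of $Y$ adjacent if they lie in the same piece and share a leg. The components of this bipartite graph with at least two parts are *groups*. If a piece has two sheltered parts that are both isolated, these form a further group, called a *product group*. Contracting every group into one part restores the invariant.

For a group $G$, let $d_G$ be the product of the sizes of the legs between its parts, and put $c_G=\#G\cdot d_G$.

*A group $G$ can be contracted at cost at most $c_G$.* This is clear for a product group. In any other group, repeatedly contract an adjacent pair that contains as many sheltered parts as possible.

While at least three parts remain, some exposed part lies outside the chosen pair. This is immediate unless there are two nonadjacent sheltered parts, which can happen only in the first step. In that case, they lie on opposite sides of a connected bipartite graph and have distance at least three. The group then has at least two exposed parts, and the pair contains only one.

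Let $p$ be the product of the sizes of all legs of the current parts, each counted once. Initially $p=c_G$, and each step at least halves $p$. The last step costs $p$. Every earlier step omits a leg from an exposed part to another piece, so it costs at most $p/2$. The total is at most $c_G$.

*The groups satisfy $\sum_Gc_G\le c(X,Y)$.* Suppose that there are $g\ge1$ groups, and fix a group $G\subseteq H_j$. Obtain $S'$ from $S$ by deleting all product groups other than $G$, say $g'$ of them. No leg joins a product group to the rest of $S$, so $\#S'\le\#S/2^{g'}$. No leg joins $G$ to the rest of $S'\cap H_j$, so

$$\#G\le\#(S'\cap H_j)\le\#S'\le\#S/2^{g'}.$$

Each of the other $g-1-g'$ groups contains its own leg between $X$ and $Y$. Therefore

$$c(X,Y)\ge\#S\cdot d_G\cdot2^{g-1-g'}\ge2^{g-1}c_G.$$

Summing over the groups and using $g\le2^{g-1}$ proves the claim.

When we reach the root of $\tau$, we have spent at most $\mathcal C(\tau)$. The remaining parts of $H_j$ have sizes of at least two, whose product is $\#H_j$. Multiplying them together one after another costs at most $2\#H_j$. ∎

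*Proof of Theorem 2.* We view orders as unrooted trees with leaf set $V^+$ and internal degree three, as in Refs. [11, 12]. If there are open legs, we attach $o$ to the top edge. Otherwise, we suppress the root, whose cost is at most that of an adjacent internal node. In this second case, any unrooted tree can be rooted again on a leaf edge, at an extra cost of at most $M$. By (1), an internal node costs the square root of the product of the sizes of its three branches.

Let $x$ be an internal node of an optimal tree $T$, with branches $A_1,A_2,A_3$ and cost $w$. We may assume $w\ge M$. Call a leg *central* if it joins two different sets $A_i$. The sizes of the central legs multiply to $w$.

*Step 1: a balanced partition.* Take a tree that attains $M$. Direct an edge toward one of its sides if the sizes of the central legs with both ends in that side multiply to more than $\sqrt w$. No edge receives two directions, and no edge points to a leaf. Hence some internal node has no outgoing edge. Let $B_1,B_2,B_3$ be its branches, and put $H_{ij}=A_i\cap B_j$.

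Let $\Theta$ be the tree with the nine leaves $H_{ij}$ that first joins $H_{1j},H_{2j},H_{3j}$ for each $j$, and then joins the three results at one node. We allow empty leaves and evaluate all nodes by the square-root formula.

A leg of $H_{ij}$ is either a leg of $B_j$ or a central leg inside $B_j$. Thus every piece has size at most $M\sqrt w$. For the same reason, six nodes of $\Theta$ cost at most $M\sqrt w$ each. The seventh costs at most $M^{3/2}\le M\sqrt w$.

*Step 2: adjusting the pieces.* Suppose that a piece $H\subseteq A_i$ has a superset of smaller size within $A_i$. Choose $H'$ of minimum size subject to $H\subseteq H'\subseteq A_i$. Replace $H$ by $H'$, and remove the tensors of $H'$ from all other pieces.

For an edge of $\Theta$, let $S$ be the union of the pieces on the side not containing $H$. This side becomes $S\setminus H'$. Since $H\subseteq H'\setminus S\subseteq A_i$, minimality gives $\#(H'\setminus S)\ge\#H'$. By (A1), we get $\#(S\setminus H')\le\#S$.

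So no piece size and no node cost of $\Theta$ increases, while one piece size strictly decreases. After finitely many replacements, no piece has a superset of smaller size within its set $A_i$. For every piece $H\subseteq A_i$ and every $S\subseteq A_i$, we then have $\#(S\cup H)\ge\#H$, and (A1) gives $\#(S\cap H)\le\#S$.

*Step 3: comparison.* Apply Lemma 2 to the three subtrees of $T$ at $x$. Join the nonempty pieces according to $\Theta$, and root the result if necessary. The new order saves the cost $w$ of $x$. It pays at most $18M\sqrt w$ for the additive terms of Lemma 2, at most $7M\sqrt w$ for $\Theta$, and at most $M$ for the root. Since $T$ is optimal, $w\le26M\sqrt w$, that is, $w\le676M^2$. ∎

### 3. Theorem 3

Let $\varphi(D)$ denote the number of $D$-factors. Among the optimal orders of the required type, choose $T$ to minimize

$$\Phi=\sum_{D\in R}\big(\varphi(D)+\varphi(\bar D)\big).$$

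Fix a node $D$ of $R$.

*Step 1: decomposition into paths.* Let $Z$ be the union of $\partial D$ and one chosen tensor. For general orders, this tensor is arbitrary. For linear orders, it is a tensor of the first contraction.

Call a cluster *free* if it avoids $Z$. A free cluster is *pure* if it lies in $V_D$ or in $V_{\bar D}$, and *mixed* otherwise. Mixed clusters are disconnected. In a linear order, all free clusters are single tensors and hence pure.

Call a node *special* if it is the root, a leaf in $Z$, or a node whose child clusters both meet $Z$. There are $O(t)$ special nodes. The remaining nodes whose clusters meet $Z$ form $O(t)$ vertical paths. On such a path, step $i$ forms

$$X_i=X_{i-1}\cup Y_i\qquad(1\le i\le h),$$

where $Y_i$ is free and $X_0$ is the cluster of a special node. Every maximal free cluster is one of the $Y_i$ or a child of the root.

*Step 2: mixed steps occur only at the ends of a path.* This step is needed only for general orders. Call step $i$ a *sink* if all legs of $Y_i$ end in $X_{i-1}$, and a *source* if none does. No step is both. By Lemma 1(i), every step with mixed $Y_i$ is one of the two.

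We first show that *every step after a mixed source is a source*. Let step $i$ be mixed, and let steps $i,\dots,j$ be sources. The sets $Y_i\cap V_D$ and $Y_i\cap V_{\bar D}$ have no legs to the rest of $X_j$, so $X_j$ is disconnected.

If step $j+1$ is not a source, then all legs of $X_j$ end in $Y_{j+1}$ by Lemma 1(i). These include legs of both colors, so $Y_{j+1}$ is mixed. By Lemma 1(i) again, all its legs end in $X_j$. Then $X_{j+1}$ has no legs and equals $V$. This is impossible, because the root is special.

Next, we show that *every step before a mixed sink is a sink*. Let step $j$ be a mixed sink, and suppose that step $i<j$ is the last earlier step that is not a sink. By the previous claim, step $i$ is not a mixed source. So $Y_i$ is pure, say $Y_i\subseteq V_{\bar D}$.

Put $Y'=Y_j\cap V_D$. All legs of $Y'$ end in $X_{j-1}$. None ends in $Y_i$, because the colors differ. None ends in $Y_k$ for $i<k<j$, because these steps are sinks. Hence all legs of $Y'$ end in $X_{i-1}$.

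Contract $Y'$ and $Y_j\setminus Y'$ separately. Absorb $Y'$ just before step $i$, and absorb $Y_j\setminus Y'$ at step $j$. The new step costs $\#X_{i-1}$. This is at most half the old cost of step $i$, since that step was not a sink. Each of the steps $i,\dots,j$ loses the legs of $Y'$, so its cost is at least halved. Together with $(*)$, this contradicts optimality.

Each path therefore consists of a *head* of sinks, a *body* in which every $Y_i$ is pure, and a *tail* of sources. Any of the three may be empty. For linear orders, we take the whole path as the body.

*Step 3: a body has $O(N)$ runs.* Consider four consecutive runs $P,Q,P',Q'$ of a body that are preceded by at least two other runs. We claim that the interchange

$$P\,Q\,P'\,Q'\ \longrightarrow\ P\,P'\,Q\,Q'$$

strictly decreases $\Phi$. Note that it preserves linearity.

Let $D'$ be any node of $R$. The sets $D$ and $D'$ are nested or disjoint. Hence we can choose $A\in\{D',\bar D'\}$ and $B\in\{D,\bar D\}$ with $A\subseteq B$. Then $V_{\bar B}\subseteq V_{\bar A}$.

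We first check that the interchange does not change which nodes are $A$-owned or $\bar A$-owned, where we identify each step with the cluster it absorbs. Because of the two preceding runs, the growing cluster meets $V_{\bar A}$ throughout, and it is never contained in $V_A$. Thus all steps of color $\bar B$ in the four runs are $\bar A$-owned in both trees.

For a step of color $B$, the growing cluster changes only by tensors of $V_{\bar A}$. This affects neither whether it meets $V_A$ nor whether it is contained in $V_{\bar A}$. So the ownership of the step is unchanged. All nodes other than these steps keep their child clusters.

Call an edge *inner* if its ends are both $A$-owned or both $\bar A$-owned. Then $\varphi(A)+\varphi(\bar A)$ is the number of owned nodes minus the number of inner edges. The interchange replaces only the three edges between the runs:

$$P|Q,\quad Q|P',\quad P'|Q'\qquad\longrightarrow\qquad P|P',\quad P'|Q,\quad Q|Q'.$$

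There are two cases.

- **$Q$ and $Q'$ have color $\bar B$.** The edge $P'|Q$ is inner exactly when $P'|Q'$ was. The edge $Q|Q'$ is inner. If both $P|Q$ and $Q|P'$ were inner, then $P|P'$ is inner.
- **$P$ and $P'$ have color $\bar B$.** The edge $P'|Q$ is inner exactly when $P|Q$ was. The edge $P|P'$ is inner. If both $Q|P'$ and $P'|Q'$ were inner, then $Q|Q'$ is inner.

In either case, the number of inner edges does not decrease. For $D'=D$, it increases by two. This proves the claim.

By the choice of $T$, every such interchange strictly increases the cost. If the body has runs $P_1,\dots,P_r$, then (2) gives

$$\sigma(P_4)>\sigma(P_5)>\dots>\sigma(P_{r-1}).$$

Among these runs, those with $\lambda<1$ come first. They are followed by at most one run with $\lambda=1$, and then by those with $\lambda>1$. The cluster sizes between runs lie in $\Lambda$, so $r\le2N+5$. In the power case, we also get $\sum_i|\log_\rho\lambda_{P_i}|=O(N)$.

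*Step 4: counting.* Shrink every run, together with the subtrees it absorbs, to one node. In the first two runs of each body, leave out the first step and its subtree. Also shrink every remaining maximal pure cluster to one leaf.

Each shrunken set is connected and owned by one color. The sketch of $T$ therefore arises from the resulting tree by further shrinking. It suffices to bound the number of nodes and the variation of this tree. Statements about $\ell$ and $\delta$ below refer to either color in the power case.

The special nodes and the steps left out, with their pure clusters, contribute $O(t)$ nodes. Each has $|\delta|\le2N$.

The shrunken runs of a body contribute $O(N)$ nodes. A whole run $P$ has $\delta=\log_\rho\lambda_P$ for its own color and $\delta=0$ for the other. The at most two partial runs have $|\delta|\le N$. By Step 3, the variation on a body is $O(N)$.

Now consider a free cluster $Y$. By Lemma 1(ii), every mixed cluster within $Y$ is formed by an outer product, at which $\delta=0$. Hence the legs of the maximal pure clusters in $Y$ partition the legs of $Y$. The number of these pure clusters is at most the number of legs of $Y$, and their values of $\delta$ are nonnegative and sum to $\ell(Y)$.

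In a head, the legs of the clusters $Y_i$ are distinct legs of $X_0$, and step $i$ has $\delta=-2\ell(Y_i)$. In a tail, they are distinct legs of $X_h$, and step $i$ has $\delta=0$. Every cluster has fewer than $N$ legs and has $\ell<N$. So each head and each tail contributes $O(N)$ nodes and variation $O(N)$. The same holds for a free child of the root.

Summing over the $O(t)$ paths completes the proof. ∎

### 4. Theorem 4

*Soundness.* We show by induction over $R$ that a finite entry $F_D(\Sigma)$ is the cost of a realization of $\Sigma$. This is clear at the leaves.

Let $\Sigma^*,\Sigma_1,\Sigma_2$ attain the entry in line 5, and take realizations of $\Sigma_1$ and $\Sigma_2$ with the tabulated costs. The nodes of color $D_i$ in $\Sigma^*$ are exactly those in $\Sigma_i$. Substitute their replacements into $\Sigma^*$, and regard named leaves as tensors. Every block of $\Sigma$ becomes a binary tree with at most one hole. Together, these trees contain each tensor of $V_D$ once.

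In any block, transparency forces the label of the third color to be constant on the path between the upper and the lower edge, and to be $1$ on all other edges. If the block has no lower edge, this label is $1$ throughout.

No leg of $D_1$ ends in a block of $\Sigma_1$. Its route can therefore cross such a block only along the path just described. The $D_1$-labels are correct on the edges that survive in $\Sigma_1$, so they are correct on all edges of $\Sigma^*$. The same holds for $D_2$. Their products are the $D$-labels of $\Sigma$, and we have a realization of $\Sigma$.

It remains to compute its cost. Consider an internal node $x$ in the replacement of a node $u$ of color $D_1$. If $x$ is not an ancestor of the hole of that replacement, it is charged only for legs of $D_1$, as before. Otherwise, it is also charged for the legs of $D_2$ passing through $u$, and it is multiplied by the $\bar D$-label at $u$. That label is $1$ unless $u$ lies above the hole of its block. The product of these two contributions is the $\bar D_1$-label at $u$ in $\Sigma_1$. So $x$ has the same charge as in the realization of $\Sigma_1$. The same argument applies to $D_2$.

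Finally, consider a branch node in a block of $\Sigma$. Every route through it uses exactly two of its edges. If it lies above the hole, its three $\bar D$-labels are $b,b,1$, where $b$ is the $\bar D$-label of the block. Otherwise, all three are $1$. In both cases its charge equals its price. The total cost is thus $F_{D_1}(\Sigma_1)+F_{D_2}(\Sigma_2)+p$, as required.

*Optimality.* Let $T$ be the order given by Theorem 3, and let $\Sigma_D$ be its sketch for $(D,\bar D)$. We show by induction that $F_D(\Sigma_D)$ is at most the total cost of the $D$-owned internal nodes of $T$. At a leaf of $R$, there are no such nodes, and $\Sigma_D$ satisfies the base rule.

At an internal node $D$, let $\Sigma^*$ be the sketch of $T$ for $(D_1,D_2,\bar D)$. Each of $\Sigma_{D_1}$, $\Sigma_{D_2}$ and $\Sigma_D$ is a merge of $\Sigma^*$. The blocks are given by the factors of the merged color. These factors contain the factors of the two original colors, and they contain no end of a leg of the third color.

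The sketch $\Sigma^*$ has $\varphi(D_1)+\varphi(D_2)+\varphi(\bar D)=O(tN)$ colored nodes and $O(t)$ named leaves, and it has fewer branch nodes than leaves. Merging two colors shrinks only nodes at which the third color has $\delta=0$. Each color therefore has the same variation in $\Sigma^*$ as in its two-color sketch. Hence $\Sigma^*$ is short, and the algorithm considers it.

The branch nodes priced in line 4 are exactly the $D$-owned internal nodes that are neither $D_1$- nor $D_2$-owned. Their prices are their costs in $T$. No node is owned by both $D_1$ and $D_2$, so the induction step follows.

All nodes are $E$-owned, so $F_E(\Sigma_{\rm end})\le\mathcal C(T)$. By soundness, the returned order is optimal. ∎
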